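# Tight Worst-Case Guarantees for Compatibility Functions in Zero-Shot Learning: Cosine Similarity Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Most zero-shot classifiers score each class separately with a compatibility function and return the top score. We determine the cost of this design relative to $Q$, the worst-case Bayes error consistent with the class descriptions, which Mazzetto et al. (2022) introduced for attributes. When items are unit vectors and classes are described by their mean embeddings, cosine similarity has error at most $4Q$ on every task, in any dimension and for any number of classes. No compatibility function improves this guarantee at any error level: in high dimension, for each $q\le 1/4$, every such function has error close to $4q$ on some task with $Q\le q$. For binary attributes no constant factor is possible. With $k$ classes and $n\ge 12\log_2 k$ attributes, the best factor is $\Theta(nk)$. We also give a closed form that determines $Q$ for embeddings up to a constant factor.

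## 1 Introduction

Zero-shot learning (ZSL) replaces the labeled examples of a class with a description of it, such as a vector of attributes or the embedding of a sentence. Since the classes are unknown during training, most methods learn a *compatibility function* that scores one item against one description. At test time, the class with the highest score is returned. The classic attribute-based methods work in this way (Xian et al., 2018), and so does CLIP, whose score is the cosine similarity (Radford et al., 2021). We ask: *How close can a compatibility function come to the best guarantee that the descriptions allow, and which function comes closest?*

Mazzetto et al. (2022) supplied the benchmark for this question. They defined $Q$ as the largest Bayes error of a distribution that agrees with a given class-attribute matrix, and proved that some classifier guarantees error $Q$. That classifier is obtained from a linear program over the whole matrix, so it is not of the form used in practice. Their work does not determine whether a compatibility function can match it, and it leaves other kinds of auxiliary information as an open problem.

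We answer the question for both embeddings and attributes, and the two answers are very different. For embeddings, cosine similarity loses a factor of four, and every other compatibility function loses at least as much. For attributes, every compatibility function fails almost completely on some task that can be solved almost perfectly. Both lower bounds are caused by *hubs*, a small fraction of the classes that take predictions from all the others. A classifier that sees the whole label set can discard the hubs. A compatibility function cannot recognize them.

**Contributions.** We prove the following results.

1. On every embedding task, the error of cosine similarity is at most $4Q$ (Section 4.1).
2. A closed form determines $Q$ within a factor of four. When only the average cosine between each class and its description is known, a projection rule that uses all the descriptions jointly is within a factor of two of optimal (Section 4.2).
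3. No compatibility function improves on the curve $\min(1,4Q)$. This holds even for nonlinear and randomized functions, and even after limited tuning to the unseen classes (Section 4.3).
4. For attributes, the best factor that a compatibility function can guarantee is $\Theta(nk)$ (Section 5).

## 2 Background and Related Work

Once trained on the seen classes, DAP (Lampert et al., 2014), ESZSL (Romera-Paredes and Torr, 2015) and ALE (Akata et al., 2016) all score classes separately. Theory for CLIP-like models relates zero-shot error to the pretraining objective and to the prompts (Oko et al., 2025; Mehta and Harchaoui, 2025). Like Mazzetto et al. (2022), we fix the representation and study the inference step.

Worst-case classification under moment constraints was studied for two classes by Lanckriet et al. (2002). Frigyik and Gupta (2012) bound the worst-case Bayes error from below by making the classes share an atom. Their bounds under second-moment constraints are one-dimensional. We also use shared atoms, placing one at each class and weighting them by the confusion matrix of the cosine rule.

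Galanti et al. (2022) bound the error of the nearest-mean rule by ratios of variances to squared distances, and Luthra et al. (2026) refine such bounds with directional variances. These results bound the error of one rule. Ours compare it, task by task, with every other classifier. The statement resembles the theorem of Cover and Hart (1967), but it needs one description per class instead of an unbounded labeled sample.

Hubness is a known difficulty for nearest-neighbor search (Radovanović et al., 2010), for ZSL (Dinu et al., 2015) and for CLIP (Sato et al., 2026). To our knowledge, it has not been shown to limit all scoring functions. Our proof uses the reverse hypercontractive inequality of Borell (1982). Its discrete version was applied to rankings by Mossel (2012).

The optimization problem behind our projection rule is not new. It is an instance of local coordinate coding (Yu et al., 2009) and of Q-aggregation (Dai et al., 2012), and for orthonormal descriptions it is sparsemax (Martins and Astudillo, 2016). The inequality it satisfies is closely related to the sphere-packing inequality of Blichfeldt (1929). What we add is the guarantee obtained by sampling a label from its weights.

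## 3 Preliminaries

Items are represented in a space $\mathcal V$, which is either the *attribute space* $\{0,1\}^n$ or the *embedding space* $\mathbb S^{n-1}$, with $n\ge2$. A task with $k\ge2$ balanced classes is a tuple $p=(p_1,\dots,p_k)$ of distributions on $\mathcal V$. A classifier $g$ outputs class $j$ on input $v$ with probability $g_j(v)$. All maps are assumed measurable. The error of $g$ is
$$\varepsilon(g,p)=\frac1k\sum_{j\in[k]}\mathbb E_{v\sim p_j}[1-g_j(v)].$$

The auxiliary information is a $k\times n$ matrix $A$ with rows $a_1,\dots,a_k$. Let $\mathcal P(A)$ be the set of tasks in which $p_j$ has mean $a_j$ for every $j$, and define
$$Q(A)=\sup_{p\in\mathcal P(A)}\inf_g\varepsilon(g,p),\qquad R(g,A)=\sup_{p\in\mathcal P(A)}\varepsilon(g,p).$$
Every classifier satisfies $R(g,A)\ge Q(A)$. On the attribute space, $A$ is the class-attribute matrix and $Q(A)$ is the lower bound of Mazzetto et al. (2022).

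On the embedding space, we write $a_j=r_ju_j$ with $\|u_j\|=1$ and $r_j\in(0,1]$. Because of domain shift, a text embedding $u_j$ need not point at the mean of its class. We therefore also consider the *alignment model*, which assumes only that
$$\mathbb E_{v\sim p_j}\langle v,u_j\rangle\ge r_j\qquad\text{for all } j\in[k].$$
These constraints define a larger set $\bar{\mathcal P}(A)\supseteq\mathcal P(A)$, with corresponding quantities $\bar Q\ge Q$ and $\bar R\ge R$.

A *compatibility function* $F$ assigns to class $j$ a real score $F(v,a_j,\omega,\omega_j)$. Here $\omega$ is a shared random seed, and the $\omega_j$ are i.i.d. private seeds independent of $\omega$. The classifier $g_F$ returns the class with the largest score and breaks ties uniformly at random. The function and the laws of the seeds may depend on $n$ and $k$, but not on $A$. No continuity or efficiency is required. The definition includes cross-encoders and, by adding Gumbel noise, sampling from a softmax.

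The *cosine rule* $g_{\cos}$ uses the score $\langle v,u_j\rangle$. Proofs appear in Appendix A.

## 4 Compatibility Functions for Zero-Shot Learning with Embeddings

We first show where a factor of four comes from.

**Example.** In the alignment model, let $u_1$ and $u_2$ form a small angle $\theta$. Let $r_2=1$, and let $r_1$ be very close to $1$. Class 2 is concentrated at $u_2$. The best classifier outputs 2 only at that point, where class 1 can place mass at most $(1-r_1)/(1-\cos\theta)$. The cosine rule already errs just past the midpoint, where class 1 can place almost four times as much mass.

The example suggests improving the score by using $r_j$ to move the boundary. One might also expect the loss to grow with the number of classes. We will see that neither happens in the worst case.

### 4.1 Upper Bound for Cosine Similarity

**Theorem 4.1.** *For every matrix $A$ on the embedding space,*
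$$R(g_{\cos},A)\le4Q(A)\qquad\text{and}\qquad\bar R(g_{\cos},A)\le4\bar Q(A).$$

The proof is constructive. From a task on which the cosine rule has error $e$, it builds a task with the same descriptions on which every classifier has error at least $e/4$. Appendix B treats embeddings that are not normalized.

### 4.2 Computing the Lower Bound

Let $\Delta_j=1-\max_{l\ne j}\langle u_j,u_l\rangle$, and define
$$\psi_j=\min\Big\{1,\frac{2(1-r_j)}{\Delta_j}\Big\},\qquad\Psi(A)=\frac1k\sum_{j\in[k]}\psi_j,$$
with $\psi_j=1$ if $\Delta_j=0$. This quantity can be computed in time $O(nk^2)$.

The *projection rule* $g_{\rm proj}$ projects $2v$ onto the convex hull of $u_1,\dots,u_k$. It writes the projection as a convex combination $\sum_l\lambda_lu_l$ and outputs $l$ with probability $\lambda_l$. If the weights are not unique, it takes those of minimum norm. Like the cosine rule, it does not use the values $r_j$.

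**Theorem 4.2.** *For every matrix $A$ on the embedding space,*
$$\tfrac14\Psi(A)\le Q(A)\le\bar Q(A)\le\bar R(g_{\rm proj},A)\le\Psi(A)\le2\bar Q(A).$$
*No rule that depends on $A$ only through $u_1,\dots,u_k$ guarantees $\bar R\le C\bar Q$ with a constant $C<2$.*

In particular, knowing the exact class means improves the worst-case Bayes error by a factor of at most four over knowing the alignments.

### 4.3 Upper Bound Is Tight for Every Compatibility Function

**Theorem 4.3.** *For every $q\in(0,1/4]$ and $\delta>0$ there is a constant $C$ with the following property. For every integer $b\ge1$ there is $k\le(2b)^C$ such that, for every $n\ge C\log(2b)$ and every family $\mathcal F$ of at most $2^b$ compatibility functions on $\mathbb S^{n-1}$, some $k\times n$ matrix $A$ satisfies*
$$\bar Q(A)\le q\qquad\text{and}\qquad R(g_F,A)\ge4q-\delta\quad\text{for all }F\in\mathcal F.$$

For a single function, take $b=1$. Larger values of $b$ cover methods that tune $b$ bits of parameters after seeing the unseen classes. Since $Q\le\bar Q$ and $R\le\bar R$, the theorem applies to both models. Combining it with Theorem 4.1 gives our main conclusion.

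**Corollary 4.4.** *For every $q\in(0,1]$,*
$$\sup_{n,k}\ \inf_F\ \sup_{A:\,Q(A)\le q}R(g_F,A)=\min\{1,4q\},$$
*and cosine similarity meets this bound for all $n$, $k$ and $q$ simultaneously. The same holds for $\bar Q$ and $\bar R$.*

At $q=1/4$, every compatibility function has accuracy close to zero on a task where accuracy $75\%$ can be guaranteed. In the alignment model, the projection rule improves the factor from four to two using the same inputs as the cosine rule. That gap is the cost of scoring the classes separately.

## 5 Compatibility Functions for Zero-Shot Learning with Attributes

We return to the setting of Mazzetto et al. (2022). Here the discreteness of the attribute space restricts the adversary and can make $Q$ very small. No compatibility function takes full advantage of this.

**Theorem 5.1.** *Let $\mathcal V=\{0,1\}^n$.*

*(a) For every $\delta\in(0,1)$ there are $k=O(\delta^{-2})$ and $n=O(\delta^{-1}\log(2/\delta))$ such that every compatibility function $F$ has a matrix $A$ with $Q(A)\le\delta$ and $R(g_F,A)\ge1-\delta$.*

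*(b) For all $k\ge2$ and $n\ge12\log_2k$, every compatibility function $F$ has a matrix $A$ with $Q(A)\le5/(nk)$ and $R(g_F,A)\ge1/12$.*

*(c) The function $F(v,a)=\min_i\,(1-|v_i-a_i|)$ satisfies $R(g_F,A)\le nk\,Q(A)$ for every $A$.*

Thus the bound $Q$, although tight for general classifiers, cannot be approached by a method that scores classes separately. This remains true with perfect attribute detectors and unlimited data on the seen classes.

## 6 Conclusions, Limitations, and Future Work

Scoring classes separately costs a factor of exactly four for embeddings, where cosine similarity is optimal, and a factor of $\Theta(nk)$ for attributes.

The results concern balanced classes and worst-case error given first moments. Cosine similarity is optimal among guarantees that are uniform in $n$ and $k$, so another function may do better for small values or on typical data. When the alignments $r_j$ are weak compared with the separations $\Delta_j$, the value $Q$ is large and the guarantee is uninformative. We have not tested the projection rule empirically. It remains open to characterize the kinds of auxiliary information that admit a compatibility function with a constant factor.

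### Broader Societal Impacts

A guarantee relative to $Q$ does not certify that a deployed model is accurate, since $Q$ itself may be large. Our lower bounds also show that adding a small fraction of labels can damage predictions for all the others. This matters when users are allowed to edit the label set.

## A Deferred Proofs

For unit vectors, let $D(x,y)=1-\langle x,y\rangle=\frac12\|x-y\|^2$. We write $\hat x=x/\|x\|$, and $\delta_x$ for the point mass at $x$. We implement tie-breaking by appending an independent uniform tag to each score and comparing lexicographically. The tag is part of the private seed, and scores are then almost surely distinct.

The first lemma converts confusions between classes into Bayes error.

**Lemma A.1.** *Let $\nu$ be a right-stochastic $k\times k$ matrix, and let $e(\nu)=\frac1k\sum_j\sum_{l\ne j}\nu_{jl}$.*

*(a) If a task $p'$ satisfies $Cp'_j\ge\delta_{u_j}+\sum_{l\ne j}\nu_{jl}\delta_{u_l}$ for all $j$, then $e(\nu)\le C\varepsilon(g,p')$ for every classifier $g$.*

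*(b) If $C\ge2$ and $\sum_l\nu_{jl}D(u_l,u_j)\le C(1-r_j)$ for all $j$, then $e(\nu)\le C\bar Q(A)$.*

*(c) If for all $j$ and all unit vectors $c$,*
$$D(u_j,c)+\sum_{l\ne j}\nu_{jl}D(u_l,c)\le4(1-\langle a_j,c\rangle),\tag{1}$$
*then $e(\nu)\le4Q(A)$.*

*Proof.* (a) Group the atoms by the index $l$ and use $1-g_l=\sum_{j\ne l}g_j$. This gives
$$Ck\,\varepsilon(g,p')\ge\sum_l\sum_{j\ne l}\big[g_j(u_l)+\nu_{jl}(1-g_j(u_l))\big]\ge\sum_l\sum_{j\ne l}\nu_{jl}.$$
The argument works for arbitrary points $u_l$, which need not be distinct.

(b) The task $p'_j=(1-\frac1C)\delta_{u_j}+\frac1C\sum_l\nu_{jl}\delta_{u_l}$ belongs to $\bar{\mathcal P}(A)$ and satisfies the hypothesis of (a).

(c) Start from the measure $\frac14(\delta_{u_j}+\sum_{l\ne j}\nu_{jl}\delta_{u_l})$. To obtain a distribution with mean $a_j$, we must add a measure whose mass and first moment are
$$\rho=\tfrac14\Big(3-\sum_{l\ne j}\nu_{jl}\Big)\ge\tfrac12,\qquad z=a_j-\tfrac14\Big(u_j+\sum_{l\ne j}\nu_{jl}u_l\Big).$$
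Inequality (1) says exactly that $\langle z,c\rangle\le\rho$. Hence $\|z/\rho\|\le1$, so $z/\rho$ is the mean of a distribution on two antipodal unit vectors. Adding $\rho$ times this distribution gives $p'_j$. Then $p'\in\mathcal P(A)$, and (a) applies with $C=4$. ∎

**Proof of Theorem 4.1.** Fix a task $p$, and let $\nu_{jl}$ be the probability that $g_{\cos}$ outputs $l$ on $v\sim p_j$. Then $e(\nu)=\varepsilon(g_{\cos},p)$. Whenever the output is $l$, we have $\|v-u_l\|\le\|v-u_j\|$.

Suppose first that $p\in\bar{\mathcal P}(A)$. The triangle inequality gives $D(u_l,u_j)\le4D(v,u_j)$. After taking expectations, Lemma A.1(b) applies with $C=4$.

Suppose now that $p\in\mathcal P(A)$. We verify (1). Fix $j$ and $c$, and write $r=r_j$ and $s=\langle u_j,c\rangle$. Whenever the output is $l$,
$$D(u_l,c)\le2D(u_l,v)+2D(v,c)\le2D(u_j,v)+2D(v,c).$$
Taking expectations, and also using $D\le2$, we obtain
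$$\sum_{l\ne j}\nu_{jl}D(u_l,c)\le\min\{2(1-r)+2(1-rs),\ 2\}.$$
If $r\ge1/2$, the first bound shows that the right side of (1) exceeds the left by at least $(2r-1)(1-s)\ge0$. If $r\le1/2$, the second bound shows that it does so by at least $1-(4r-1)s\ge0$. Lemma A.1(c) completes the proof. ∎

**Proof of Theorem 4.2.** The inequalities $Q\le\bar Q\le\bar R$ follow from the definitions.

*The bound $\bar R(g_{\rm proj},A)\le\Psi$.* Let $z=\sum_l\lambda_lu_l$ be the projection of $2v$. For every $j$ we have $\langle2v-z,u_j-z\rangle\le0$, which rearranges to
$$\langle z,u_j\rangle\ge2\langle v,u_j\rangle-1+\|v-z\|^2.$$
Therefore
$$(1-\lambda_j)\Delta_j\le\sum_l\lambda_lD(u_l,u_j)=1-\langle z,u_j\rangle\le2D(v,u_j).$$
Taking expectations shows that the error on class $j$ is at most $\psi_j$.

*The bound $\Psi\le2\bar Q$.* For each $j$, choose $j'\ne j$ with $D(u_j,u_{j'})=\Delta_j$. Set $\nu_{jj'}=\psi_j$ and $\nu_{jj}=1-\psi_j$. Then $e(\nu)=\Psi$, and Lemma A.1(b) applies with $C=2$.

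*The bound $\Psi\le4Q$.* We verify (1) for the same $\nu$. Let $s=\langle u_j,c\rangle$ and $t=1-\Delta_j$. If $s\le0$, the left side of (1) is at most $4$ and the right side is at least $4$. If $s>0$, we use
$$\langle u_{j'},c\rangle\ge st-\sqrt{(1-s^2)(1-t^2)}\ge2st-1.$$
This gives $D(u_{j'},c)\le2(1-s)+2s\Delta_j$. The left side of (1) is then at most
$$3(1-s)+4s(1-r_j)=3+s-4r_js\le4(1-r_js).$$

*Optimality of the factor two.* Let $u_1$ and $u_2$ form an angle $\theta$, and let $v$ be their midpoint on the sphere. A rule that sees only $u_1$ and $u_2$ outputs one of the classes, say class 1, with probability at most $1/2$ at $v$. Set $r_1=\cos(\theta/2)$ and $r_2=1$. On the task $(\delta_v,\delta_{u_2})\in\bar{\mathcal P}(A)$, the rule has error at least $1/4$. The classifier that outputs 2 only at $u_2$ shows that
$$\bar Q(A)\le\frac{1-\cos(\theta/2)}{2(1-\cos\theta)},$$
and the right side tends to $1/8$ as $\theta\to0$. ∎

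The next lemma says that, under any scoring function, a Gaussian vector rarely beats many noisy copies of its opposite. We use the inequality of Borell (1982) in the following form. If $Y$ and $Y'$ are $\kappa$-correlated standard Gaussian vectors with $0<\kappa<1$, and $h,h'\ge0$, then
$$\mathbb E[h(Y)h'(Y')]\ge\big(\mathbb E[h(Y)^{1-\kappa}]\;\mathbb E[h'(Y')^{1-\kappa}]\big)^{1/(1-\kappa)}.\tag{2}$$

**Lemma A.2.** *For all $\kappa\in(0,1)$ and $\eta>0$ there is an integer $m$ such that the following holds in every dimension. Let $Y,G_1,\dots,G_m$ be independent standard Gaussian vectors, and let $Z_i=-\kappa Y+\sqrt{1-\kappa^2}\,G_i$. Let $\omega_0,\dots,\omega_m$ be i.i.d. seeds, independent of these vectors. If the scores $f_0=f(Y,\omega_0)$ and $f_i=f(Z_i,\omega_i)$ are almost surely distinct, then $f_0$ is the largest with probability at most $\eta$.*

*Proof.* Fix $\gamma\in(0,1)$. Let $W$ be the set of values of $(Y,\omega_0)$ for which $\mathbb P(f_1>f_0\mid Y,\omega_0)\le\gamma$, and let $\mu$ be its probability. Let $E$ be the event that both $(Y,\omega_0)$ and $(Z_1,\omega_1)$ lie in $W$. These two pairs are exchangeable, so
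$$\mathbb P(E)=2\,\mathbb P(E,\ f_1>f_0)\le2\gamma.$$
Let $h(y)=\mathbb P((y,\omega_0)\in W)$. Apply (2) with $Y'=-Z_1$ and $h'(y)=h(-y)$. Since $h^{1-\kappa}\ge h$, we get
$$\mathbb P(E)=\mathbb E[h(Y)h(Z_1)]\ge\mu^{2/(1-\kappa)}.$$
Hence $\mu\le(2\gamma)^{(1-\kappa)/2}$. Given $(Y,\omega_0)$, the scores $f_1,\dots,f_m$ are i.i.d. Thus $f_0$ is the largest with probability at most $\mu+(1-\gamma)^m$. Choose $\gamma$ small and then $m$ large. ∎

**Proof of Theorem 4.3.** The ordinary classes will be indexed by words. Erasing one letter of a word produces a group of hubs, which is shared by many words. Each ordinary class places most of its mass, or a prescribed fraction of it, about halfway to its groups of hubs. There, Lemma A.2 shows that it rarely has the top score.

**Parameters.** We may assume $\delta<4q$. Let $\pi=4q-\delta/2\in(0,1)$ and $\eta=\delta/32$. For an integer $L\ge2$, define $\theta\in(0,\frac\pi2)$ to be the acute angle with $\sin^2\theta=1/L$. (From now on, $\pi$ always denotes the number $4q-\delta/2$.) As $L\to\infty$, we have $2L(1-\cos(\theta/2))\to1/4$. We can therefore fix $L$ and $\beta\in(\theta/2,\theta)$ such that
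$$2L(1-\cos\beta)\le\tfrac14+\eta.\tag{3}$$
Set
$$\alpha=\theta-\beta,\qquad\kappa=\frac{\tan\alpha}{\tan\beta},\qquad\lambda=\frac{\cos\beta}{\cos\alpha},\qquad r=1-\pi(1-\cos\beta).$$
Since $0<\alpha<\beta$, both $\kappa$ and $\lambda$ lie in $(0,1)$. Take $m$ from Lemma A.2, and let $M=\lceil mL(b+1)/\eta^2\rceil$. Only $M$ depends on $b$.

**The matrix.** Draw independent standard Gaussian vectors $\xi_{t,s}\in\mathbb R^n$ for $t\in[L]$ and $s\in[M]$. For each word $w\in[M]^L$, let
$$U_w=L^{-1/2}\sum_t\xi_{t,w_t}.$$
A *line* $\ell=\ell(w,t)$ is the word $w$ with its $t$-th letter erased. There are $N=LM^{L-1}$ lines. For each line, draw further independent standard Gaussian vectors $G_{\ell,1},\dots,G_{\ell,m}$, and let
$$B_\ell=(L-1)^{-1/2}\sum_{t'\ne t}\xi_{t',w_{t'}},\qquad H_{\ell,i}=\lambda B_\ell+\sqrt{1-\lambda^2}\,G_{\ell,i}.$$
The matrix $A$ has a row $r\hat U_w$ for each word, and a hub row $r\hat H_{\ell,i}$ for each line $\ell$ and each $i\in[m]$. The hubs form a fraction at most $mL/M\le\eta$ of the classes. Also $k\le2M^L\le(2b)^C$ for a suitable $C$.

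**Each word loses to its hubs.** For $\ell=\ell(w,t)$, let
$$X_{w,t}=\cos\alpha\,B_\ell+\sin\alpha\,\xi_{t,w_t},\qquad Y_{w,t}=-\sin\alpha\,B_\ell+\cos\alpha\,\xi_{t,w_t}.$$
These are independent standard Gaussian vectors, and they are independent of the $G_{\ell,i}$. We have $U_w=\cos\theta\,B_\ell+\sin\theta\,\xi_{t,w_t}$ and $B_\ell=\cos\alpha\,X_{w,t}-\sin\alpha\,Y_{w,t}$. We also have $\lambda\sin\alpha=\kappa\sin\beta$ and $1-\lambda^2=(1-\kappa^2)\sin^2\beta$. It follows that
$$U_w=\cos\beta\,X_{w,t}+\sin\beta\,Y_{w,t},$$
$$H_{\ell,i}=\cos\beta\,X_{w,t}+\sin\beta\,\big(-\kappa Y_{w,t}+\sqrt{1-\kappa^2}\,G_{\ell,i}\big).$$

For $F\in\mathcal F$, let $s_F(w,t)$ be the probability over the seeds that $w$ outscores all $m$ hubs of $\ell(w,t)$ on input $\hat X_{w,t}$. Condition on $X_{w,t}$ and on the shared seed. By the last two displays, these $m+1$ scores have the form required in Lemma A.2. Hence $\mathbb E\,s_F(w,t)\le\eta$.

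Let $S_F$ be the average of $s_F(w,t)$ over all pairs $(w,t)$. Changing one vector $\xi_{t,s}$ changes $S_F$ by at most $1/M$. Changing the tuple $(G_{\ell,i})_{i\in[m]}$ of one line changes it by at most $1/N$. The squares of these bounds sum to $L/M+1/N\le2L/M$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P(S_F>2\eta)\le\exp\Big(-\frac{2\eta^2}{2L/M}\Big)\le e^{-(b+1)}.$$
So, with probability greater than $1/2$,
$$S_F\le2\eta\qquad\text{for all }F\in\mathcal F.\tag{4}$$

**The geometry.** Define
$$\pi_{w,t}=\frac{(1-r)\|X_{w,t}\|}{\sum_{t'}\|X_{w,t'}\|-L\cos\beta\,\|U_w\|},\qquad\Delta=\min_{w\ne w'}D(\hat U_w,\hat U_{w'}).$$
If the vectors $\xi_{t,s}/\sqrt n$ were orthonormal, we would have $\pi_{w,t}=\pi/L$ and $\Delta=1/L$. Each $\pi_{w,t}$ and each $D(\hat U_w,\hat U_{w'})$ is a function of the Gram matrix of at most $2L$ of these vectors, continuous at the identity. These functions belong to a finite list that does not depend on $M$ or $n$. Hence there is $\zeta\in(0,1)$, depending only on $q$ and $\delta$, such that if all Gram entries are within $\zeta$ of those of the identity, then for all $w$ and $t$,
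$$\frac{\pi-\eta}{L}\le\pi_{w,t}\le\frac1L,\qquad\frac{2(1-r)}{\Delta}\le2L(1-r)+\eta.\tag{5}$$
By Bernstein's inequality and a union bound, the condition on the Gram entries fails with probability at most $2(LM)^2e^{-c\zeta^2n}$, for an absolute constant $c>0$. This is less than $1/2$ when $n\ge C\log(2b)$ and $C$ is large. We fix an outcome for which (4) and (5) both hold.

**The task is easy.** Apply the projection rule to the word classes alone, never predicting a hub. Theorem 4.2, together with (3) and (5), gives
$$\bar Q(A)\le\eta+\frac{2(1-r)}{\Delta}\le\frac\pi4+3\eta\le q.$$

**Every function in $\mathcal F$ fails.** Let class $w$ place mass $\pi_{w,t}$ on $\hat X_{w,t}$ for each $t$, and its remaining mass on $\hat U_w$. By (5), this is a distribution. From $\sum_tB_{\ell(w,t)}=L\cos\theta\,U_w$ and $\sum_t\xi_{t,w_t}=L\sin\theta\,U_w$, we obtain
$$\sum_tX_{w,t}=L\cos\beta\,U_w.$$
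The definition of $\pi_{w,t}$ now gives $\sum_t\pi_{w,t}(\hat X_{w,t}-\hat U_w)=-(1-r)\hat U_w$. So the mean of class $w$ is exactly $r\hat U_w$. Give each hub any distribution with its prescribed mean. This defines a task $p\in\mathcal P(A)$.

On input $\hat X_{w,t}$, the classifier $g_F$ outputs $w$ with probability at most $s_F(w,t)$. By (4) and (5), every $F\in\mathcal F$ satisfies
$$\varepsilon(g_F,p)\ge(1-\eta)(\pi-\eta)(1-2\eta)\ge\pi-4\eta\ge4q-\delta.\qquad∎$$

For attributes, we use symmetry in place of Lemma A.2. Let $\Gamma$ be the group of maps of $[0,1]^n$ generated by permutations of the coordinates and complementations $x_i\mapsto1-x_i$. It acts on items, rows and tasks, and it preserves $Q$.

**Lemma A.3.** *Let $\tau\in\Gamma$ have order $t\ge2$ and fix the item $v$. Draw $\gamma$ uniformly from $\Gamma$, and give the row $\tau^ia$ the score $F(\gamma v,\gamma\tau^ia,\omega,\omega_i)$ for $0\le i<t$. Then $a$ has the top score with probability $1/t$, and $\tau a$ outscores $a$ with probability at least $1/t$.*

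*Proof.* The elements $\gamma\tau$ and $\gamma$ have the same law, and $\tau v=v$. So the law of the sequence of scores is invariant under cyclic shifts. A cyclic sequence of distinct values has exactly one maximum and at least one ascent. ∎

**Proof of Theorem 5.1.** For (a) and (b), we construct $A$ and $p\in\mathcal P(A)$, and bound from below the average error of $g_F$ on the task $\gamma p$ with matrix $\gamma A$. Some $\gamma$ then attains the bound. We write $*$ for a block whose entries all equal $1/2$.

(a) Let $t=\lceil2/\delta\rceil$ and $s=\lceil\log_2(4t/\delta)\rceil$, and use $t$ blocks of $s$ attributes. For each $c\in\{0,1\}^s$, there is an ordinary class with row $(c,*,\dots,*)$. There are also $2(t-1)$ hubs. Each has $\mathbf0$ or $\mathbf1$ in one of the last $t-1$ blocks, and $*$ elsewhere. The hubs form a fraction at most $\delta/2$ of the classes. Reading the first block classifies every ordinary item correctly, so $Q(A)\le\delta/2$.

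Let class $c$ be uniform on the two items $(c,\mathbf0,\dots,\mathbf0)$ and $(c,\mathbf1,\dots,\mathbf1)$, and give the hubs any consistent distributions. Let $v$ be either item, and complement the coordinates in which $v$ equals $1$. The item becomes $\mathbf0$. The row of $c$ and the rows of the $t-1$ hubs that agree with $v$ become the cyclic block shifts of $(\mathbf0,*,\dots,*)$. By Lemma A.3, class $c$ is predicted with probability at most $1/t$. The average error is at least $(1-\delta/2)(1-1/t)\ge1-\delta$.

(b) Let $s=\lceil\log_2k\rceil$ and $m=\lfloor n/3\rfloor-s$. Since $n\ge12\log_2k\ge12$, we have $m\ge n/4-5/3\ge n/10$. Use three blocks of length $s$, followed by three blocks of length $m$, and set any remaining attributes to $0$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and let $z\in\mathbb R^m$ have all entries equal to $1/(2m)$. Choose distinct $c_1,\dots,c_{k-1}\in\{0,1\}^s$, and define
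$$a_j=(c_j,*,*\mid z,e_1,*)\quad\text{for }j<k,\qquad a_k=(*,\mathbf0,*\mid *,z,e_1).$$

Consider the classifier that outputs $j<k$ when the first block is $c_j$ and the fifth block is $e_1$, and outputs $k$ otherwise. It errs only on class $k$, and there with probability at most $1/(2m)$. Hence $Q(A)\le1/(2mk)\le5/(nk)$.

For $j<k$, let class $j$ place mass $1/(2m)$ on each of the items
$$v_{j,i}=(c_j,\mathbf0,\mathbf0\mid e_i,e_1,e_1),\qquad i\in[m],$$
and mass $1/2$ on $(c_j,\mathbf1,\mathbf1\mid\mathbf0,e_1,\mathbf1-e_1)$. Its mean is $a_j$. Give class $k$ any consistent distribution.

Fix $j$ and $i$. Complement the first block where $c_j$ equals $1$, and exchange coordinates $1$ and $i$ of the fourth block. This map fixes $a_k$, and it sends
$$v_{j,i}\mapsto(\mathbf0,\mathbf0,\mathbf0\mid e_1,e_1,e_1),\qquad a_j\mapsto(\mathbf0,*,*\mid z,e_1,*).$$
Shifting both triples of blocks cyclically to the right fixes this item and sends this row to $a_k$. By Lemma A.3, class $k$ outscores class $j$ at $v_{j,i}$ with probability at least $1/3$. The average error is at least $\frac{k-1}k\cdot\frac12\cdot\frac13\ge\frac1{12}$.

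(c) Let $o=\max_{j\ne l}(1-\|a_j-a_l\|_\infty)$. Theorem 4.2 of Mazzetto et al. (2022) states that the balanced binary task with rows $a_j$ and $a_l$ has $Q=\frac12(1-\|a_j-a_l\|_\infty)$. Using its worst-case distributions for a maximizing pair gives $Q(A)\ge o/k$.

If an item $v$ of class $j$ is assigned to $l\ne j$, then $F(v,a_j)\le F(v,a_l)$. For the attribute $i$ on which the two rows differ most,
$$F(v,a_j)\le\min\{1-|v_i-A_{ji}|,\ 1-|v_i-A_{li}|\}\le1-|A_{ji}-A_{li}|\le o.$$
So some attribute of $v$ takes a value whose probability under class $j$ is at most $o$. If $o<1/2$, each attribute has at most one such value, and a union bound shows that the error is at most $no$. If $o\ge1/2$, then $no\ge1$. In both cases, $R(g_F,A)\le no\le nk\,Q(A)$. ∎

## B Extension to Unnormalized Embeddings

Let $\mathcal V=\mathbb R^n$, and suppose that class $j$ is described by its mean $\mu_j$ and a bound $\mathbb E\|v-\mu_j\|^2\le\sigma_j^2$. Define $Q$ and $R$ with respect to these constraints.

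**Theorem B.1.** *The nearest-mean rule satisfies $R\le4Q$.*

*Proof.* Let $\nu$ be the confusion matrix of the rule on a consistent task. Fix $j$, and translate so that $\mu_j=0$. Put $z=\sum_l\nu_{jl}\mu_l$ and $T=\sum_l\nu_{jl}\|\mu_l\|^2$.

When the output is $l$, we have $\|\mu_l-v\|\le\|v\|$, and therefore $\|\mu_l+z\|^2\le2\|v\|^2+2\|v+z\|^2$. Taking expectations gives $T+3\|z\|^2\le4\sigma_j^2+2\|z\|^2$, that is, $T+\|z\|^2\le4\sigma_j^2$.

Start from $\frac14(\delta_0+\sum_{l\ne j}\nu_{jl}\delta_{\mu_l})$, and place the remaining mass $\rho\ge1/2$ at $-z/(4\rho)$. The resulting distribution has mean $0$ and second moment
$$\frac T4+\frac{\|z\|^2}{16\rho}\le\sigma_j^2.$$
Doing this for every class gives a consistent task. Lemma A.1(a) applies to it with $C=4$ and the points $\mu_1,\dots,\mu_k$. ∎
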